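# Finite-Range Coulomb Gas Models: Transfer Spectrum and Correlation Length at Large Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the finite-range Coulomb gas (FRCG), each level repels only its $d$ nearest neighbors on either side. The statistics of the infinite gas follow from an integral equation in $d-1$ variables. In this paper, we ask what happens to the subleading eigenvalues of this equation as the range grows. For every fixed inverse temperature $\beta>0$, we prove that their rescaled logarithms converge to sums of complex zeros of $z\,\mathrm{Si}(z)+\cos z-1$. Hence the correlation length of the spacings is asymptotic to $d/\kappa$, where $\kappa$ (numerically $5.27$) does not depend on $\beta$. The two-level cluster function decays at a rate asymptotic to $\min(\kappa,2\pi^2/\beta)/d$. We prove this last statement for all $\beta\le 2\pi^2/\kappa$, and for all but countably many larger $\beta$.

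## 1 Introduction

The eigenvalues of the classical random matrix ensembles form a one-dimensional gas with logarithmic repulsion [1]. One can interpolate between this gas and the Poisson process by letting each level interact with only $d$ neighbors on each side. The resulting model was studied by Bogomolny, Gerland and Schmit [2] as the short-range plasma, and by Pandey, Kumar and Puri [3,4] as the FRCG. It has been compared with the spectra of pseudointegrable billiards, kicked rotors and banded matrices.

For each $d$, the model is governed by a transfer operator. Its leading eigenfunction gives the spacing distributions, and its other eigenvalues determine how fast correlations decay. For $d=2$ the operator is symmetric, and its spectrum is tabulated in [3] for $\beta=1,2,4$. For larger $d$ the direct calculation soon becomes impractical, and Ref. [4] turns to Monte Carlo methods.

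Here we determine the limit of the spectrum as $d\to\infty$. We have not found this question in the literature. A local comparison with the classical ensembles cannot answer it, because a decay rate requires the distance to go to infinity before $d$ does. We show that, in the limit, the slow modes are exactly those of a Gaussian field on the scale of $d$ levels. The main task is to exclude other slow modes, which could arise from microscopic variables or from rare configurations.

The plan of the paper is as follows. In Sec. 2, we define the model and state the results. In Sec. 3, we collect its convexity properties. In Sec. 4, we bound the correlation length for arbitrary $d$. In Secs. 5 and 6, we identify the Gaussian field and prove that the transfer operator converges in norm. In Sec. 7, we compute the limiting spectrum. In Sec. 8, we treat the decay of correlations and compare with earlier work. Sec. 9 contains a summary and discussion.

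## 2 Finite-Range Coulomb Gas Models and Main Results

Let $d\ge2$, $\beta>0$ and $\xi=\beta d+1$. A *bond* is a set $I$ of consecutive integers with $1\le|I|\le d$. The letters $I,J$ always denote bonds. For any sequence $v$, we write $v_I=\sum_{j\in I}v_j$.

The transfer operator of [2] and [3, Sec. 11] acts on functions of polynomial growth on $(0,\infty)^{d-1}$:
$$
(Tf)(s_1,\dots,s_{d-1})=\int_0^\infty e^{-\xi s_d}\prod_{k=1}^d(s_k+\dots+s_d)^\beta f(s_2,\dots,s_d)\,ds_d. \tag{1}
$$
It has a simple dominant eigenvalue $\lambda_0$, with eigenfunction $r>0$ (Lemma 1). With $r$ suitably normalized, the joint density of $n\ge d-1$ consecutive spacings is [2,3]
$$
\lambda_0^{d-1-n}\,r(s_{d-1},\dots,s_1)\,r(s_{n-d+2},\dots,s_n)\,e^{-\xi\sum_js_j}\prod_{I\subset[1,n]}s_I^\beta. \tag{2}
$$
These densities are consistent, and we take them as the definition of the infinite gas $(s_j)_{j\in\mathbb Z}$. The gas is stationary and reflection invariant. The blocks $\sigma_j=(s_{j-d+2},\dots,s_j)$ form a Markov chain with transition operator $Pf=T(rf)/(\lambda_0r)$. We denote the law of $\sigma_0$ by $\nu$.

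We write each nonzero eigenvalue of $T$ as
$$
\lambda=\lambda_0e^{i\zeta/d},\qquad -\pi d<\operatorname{Re}\zeta\le\pi d,
$$
and call $\zeta$ its *exponent*. Exponents are counted with algebraic multiplicity. Next, we introduce
$$
\Phi(z)=\int_0^1\frac{1-\cos zx}{x^2}\,dx=z\,\mathrm{Si}(z)+\cos z-1. \tag{3}
$$
Let $\mathcal Z$ be the set of zeros of $\Phi$ in the open upper half-plane, and let $\kappa=\min_{z\in\mathcal Z}\operatorname{Im}z$. We show in Sec. 7 that this minimum exists. Let $\Sigma$ be the multiset of sums $\sum_{z\in\mathcal Z}n_zz$, with one entry for each finitely supported family of integers $n_z\ge0$.

**Theorem 1.** *For all $d\ge2$, $\beta>0$, $n\ge1$, and all $f\in L^2(\nu)$ of mean zero,*
$$
\|P^nf\|_2^2\le \frac dn\,\|f\|_2^2 .
$$
*Every eigenvalue $\lambda\ne\lambda_0$ of $T$ satisfies $|\lambda|\le e^{-1/(6d)}\lambda_0$.*

**Theorem 2.** *Fix $\beta>0$, and fix $R>0$ with $R\notin\operatorname{Im}\Sigma$. For large $d$, the exponents with $\operatorname{Im}\zeta<R$ can be matched bijectively with the entries of $\Sigma$ in the same region, so that all differences tend to zero as $d\to\infty$. In particular, for large $d$, any eigenvalue $\lambda_1$ of second largest modulus is non-real, and $|\lambda_1|/\lambda_0=e^{-(\kappa+o(1))/d}$.*

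The two-level correlation function $R_2$ is the sum over $n\ge1$ of the densities of $s_1+\dots+s_n$. The cluster function is $Y_2=1-R_2$. We define its decay rate by
$$
\mu_d=\sup\Big\{a:\int_0^\infty e^{as}|Y_2(s)|\,ds<\infty\Big\}.
$$

**Theorem 3.** *Fix $\beta>0$ and let $d\to\infty$.*

*(a) We have $\limsup_{n\to\infty}|\operatorname{Cov}(s_0,s_n)|^{1/n}=e^{-(\kappa+o(1))/d}$.*

*(b) We have $\min(\kappa,2\pi^2/\beta)\le\liminf d\mu_d\le\limsup d\mu_d\le\kappa$. Moreover,*
$$
d\mu_d\to\min(\kappa,2\pi^2/\beta)
$$
*for every $\beta\le\beta_c=2\pi^2/\kappa$, and for all but countably many $\beta>\beta_c$.*

We make three remarks.

1) The limit in Theorem 2 does not depend on $\beta$, which need not be an integer or large.

2) The eigenvalues are listed in ascending order in [3, Sec. 11], which presupposes that they are real. By Theorem 2, this fails for large $d$.

3) Numerically, $\kappa\approx5.27$ and $\beta_c\approx3.75$ (see the Appendix). These values are not used in the proofs.

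Unless stated otherwise, the positive constants $C,c$ depend only on $\beta$. We write $y_j=s_j-1$, and $\mathcal F_k$ for the $\sigma$-field generated by $\{s_j:j\le k\}$.

## 3 Convexity Properties

We use the following standard facts. Let $e^{-H}$ be a smooth log-concave probability density on an open convex subset of $\mathbb R^n$.

1) Its marginals are log-concave (Prékopa's theorem; see [5]).

2) Suppose that the Hessian of $H$ dominates a positive definite form $Q$, which may depend on the point. If a smooth $g\in L^2$ satisfies $(\partial_vg)^2\le V\,Q(v)$ for all vectors $v$ and some function $V$, then $\operatorname{Var}g\le\mathbb EV$. This is the Brascamp–Lieb (BL) inequality [5].

3) Every affine function $X$ satisfies $\|X\|_4\le C\|X\|_1$, with $C$ universal. The value of $H$ at the mean is at most $\inf H+n$ (Fradelizi's inequality). See [6, Ch. 2].

4) If the Hessian is at least $c|v|^2$, then the entropy of $h^2$ is at most $(2/c)\,\mathbb E|\nabla h|^2$ for smooth $h$. This is the Bakry–Émery logarithmic Sobolev inequality [7].

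**Lemma 1.** *$T$ has an algebraically simple, strictly dominant eigenvalue $\lambda_0>0$. Its eigenfunction $r$ is positive, smooth and log-concave. The operator $P^{2d-2}$ maps $L^1(\nu)$ boundedly into $L^\infty$, and is compact on $L^2(\nu)$. The nonzero eigenvalues of $P$ and $T/\lambda_0$ agree, with multiplicities.*

*Proof.* In this proof, constants may depend on $d$. Write $|\sigma|$ for the sum of the coordinates of $\sigma$, and put $\omega=e^{-\xi|\sigma|}d\sigma$. With respect to $\omega$, the operator $T^{d-1}$ has the kernel
$$
K(\sigma_0,\sigma_{d-1})=\prod_{1\le\max I\le d-1}s_I^\beta.
$$
This kernel is positive, nondecreasing in every variable, and homogeneous of degree $\gamma=\beta d(d-1)$. Hence, with $\mathbf1=(1,\dots,1)$,
$$
K(\sigma,\sigma')\le(1+|\sigma|)^\gamma K(\mathbf1,\sigma'),\qquad K(\sigma,\sigma')\le(1+|\sigma'|)^\gamma K(\sigma,\mathbf1). \tag{4}
$$
Thus $T^{d-1}$ is Hilbert–Schmidt on $L^2(\omega)$, and its range consists of smooth functions of polynomial growth. By Jentzsch's theorem [8], a compact operator with a strictly positive kernel has an algebraically simple, strictly dominant eigenvalue, with positive left and right eigenfunctions. Call the right eigenfunction $r$. Since $Tr$ is another one, $Tr=\lambda_0r$ for some $\lambda_0>0$.

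By Prékopa's theorem, $T$ preserves log-concavity. The functions $(T/\lambda_0)^{n(d-1)}1$ converge pointwise to a positive multiple of $r$, so $r$ is log-concave.

Restricting the integrals in the equations for $\nu$ and $r$ to $[1,2]^{d-1}$ gives $\nu\ge cK(\mathbf1,\cdot)\,r\,\omega$ and $r\ge cK(\cdot,\mathbf1)$. By Eq. (4), $|rP^{d-1}f|\le C(1+|\sigma|)^\gamma\|f\|_1$. Also, $(T^{d-1}F)/r$ is bounded whenever $F$ has polynomial growth. Hence $P^{2d-2}$ has a bounded kernel with respect to $\nu$, and $f\mapsto rf$ identifies the generalized eigenspaces for nonzero eigenvalues. ∎

It follows that the density of the spacings in a window $\Lambda$ of length at least $d-1$ has the form $e^{-H}$, with $H+\beta\sum_{I\subset\Lambda}\log s_I$ convex. In particular, the Hessian of $H$ dominates
$$
Q(v)=\beta\sum_{I\subset\Lambda}\frac{v_I^2}{s_I^2}. \tag{5}
$$

We record two more consequences of Eq. (2). First, integration by parts in $s_j$ gives
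$$
\mathbb E[s_j\partial_jF]=\mathbb E[W_jF],\qquad W_j=\xi s_j-1-\beta\sum_{I\ni j}\frac{s_j}{s_I}, \tag{6}
$$
whenever $F$ and $\partial_jF$ are bounded. By stationarity, the bonds of each length contribute $1$ to $\sum_{I\ni j}\mathbb E[s_j/s_I]$. Taking $F=1$ therefore gives $\mathbb Es_j=1$.

Second, let $|I|=k$. Condition on the spacings outside $I$ and on the ratios of those inside. Then $s_I$ has density $x^ae^{-\xi x}$ times a nondecreasing function, where $a=k-1+\beta k(k+1)/2$. Comparison with the gamma distribution gives
$$
\mathbb E[s_I^{-1}\mid s_j,\ j\notin I]\le\frac\xi a\le\frac{2\xi}{\beta|I|^2}. \tag{7}
$$

## 4 Correlation Length for Arbitrary $d$

The basic observation is that conditional expectations have small gradients once we average over the place at which the chain is cut.

**Lemma 2.** *Let $f$ be a bounded real function of $\sigma_n$. Let $\mathcal C$ be a set of $M$ integers, each at most $n-d+1$. Put*
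$$
f_k=\mathbb E[f|\mathcal F_k],\qquad g=\frac1M\sum_{k\in\mathcal C}f_k,\qquad V=\frac1M\sum_{k\in\mathcal C}\operatorname{Var}(f|\mathcal F_k).
$$
*Then, with $\theta(x)=\min(1,C\sqrt{x/d})$, we have for all $v$*
$$
(\partial_vg)^2\le\frac{\beta d}{M}\,V\sum_{\max J\in\mathcal C,\ |J|<d}\theta(s_J)\frac{v_J^2}{s_J^2}. \tag{8}
$$

*Proof.* Fix $k\in\mathcal C$. Given $\mathcal F_k$, the density of $s_{k+1},\dots,s_n$ is proportional to
$$
r(\sigma_n)\,e^{-\xi(s_{k+1}+\dots+s_n)}\prod_{k<\max I\le n}s_I^\beta.
$$
The past enters only through the bonds that contain both $k$ and $k+1$. For such a bond, put $I^-=I\cap(-\infty,k]$. Differentiating, we obtain
$$
\partial_vf_k=\operatorname{Cov}(f,\Gamma\,|\,\mathcal F_k),\qquad \Gamma=\beta\sum_{I\ni k,k+1}\frac{v_{I^-}}{s_I}.
$$
For $u$ supported in $(k,n]$, the Cauchy–Schwarz inequality gives
$$
(\partial_u\Gamma)^2\le\Big(\beta\sum_{I\ni k,k+1}\frac{v_{I^-}^2}{s_I^2}\Big)\Big(\beta\sum_{I\ni k,k+1}\frac{u_I^2}{s_I^2}\Big).
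$$
The last factor is dominated by the Hessian of the conditional energy. By BL, $\operatorname{Var}(\Gamma|\mathcal F_k)$ is at most the conditional mean of the first factor.

We group the terms of that factor according to $J=I^-$. By Eq. (7),
$$
\sum_{l=1}^{d-|J|}\mathbb E\Big[\frac{s_J^2}{(s_J+s_{(k,k+l]})^2}\,\Big|\,\mathcal F_k\Big]\le\sum_{l=1}^d\min\Big(1,\frac{2\xi s_J}{\beta l^2}\Big)\le d\,\theta(s_J).
$$
Therefore
$$
(\partial_vf_k)^2\le\beta d\,\operatorname{Var}(f|\mathcal F_k)\sum_{\max J=k,\ |J|<d}\theta(s_J)\frac{v_J^2}{s_J^2}.
$$
Different cuts involve different bonds $J$, so Cauchy–Schwarz in $k$ gives Eq. (8). ∎

*Proof of Theorem 1.* We may assume that $n\ge d$ and that $f$ is real and bounded. Apply Lemma 2 to $f(\sigma_n)$ with $\mathcal C=[0,n-d+1]$, so that $M=n-d+2$. We have $\mathbb E[g|\mathcal F_0]=f_0=P^nf$. Using $\theta\le1$ and BL with the form (5),
$$
\operatorname{Var}f_0\le\operatorname{Var}g\le\frac dM\,\mathbb EV\le\frac dM(\operatorname{Var}f-\operatorname{Var}f_0).
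$$
Thus $\operatorname{Var}f_0\le\frac d{n+2}\operatorname{Var}f$. An eigenfunction of $P$ with eigenvalue other than $1$ has mean zero. Taking $n=3d$ gives $|\lambda/\lambda_0|\le3^{-1/(6d)}$. ∎

## 5 Gaussian Fluctuations for $d\gg1$

### 5.1 Linear Statistics

For $\phi\in H^1(\mathbb R)$, we define $L_d(\phi)=\sum_j\phi(j/d)\,y_j$. We first bound its variance.

The convolution operator $(\mathsf Bh)_j=\sum_{I\ni j}h_I/|I|^2$ has the symbol
$$
\sum_{k=1}^d\frac{\sin^2(k\vartheta/2)}{k^2\sin^2(\vartheta/2)}\ge c\min(d,|\vartheta|^{-1}),\qquad|\vartheta|\le\pi.
$$
A real $a\in\ell^1$ can thus be written as $\mathsf Bh$ with $h\in\ell^1$. Then $\sum_ja_js_j=\sum_Ih_Is_I/|I|^2$. We apply BL to the partial sums and use $\mathbb Es_I^2\le C|I|^2$. This gives
$$
\operatorname{Var}\sum_ja_js_j\le C\sum_I\frac{h_I^2}{|I|^2}=C\langle a,\mathsf B^{-1}a\rangle\le C\int_{-\pi}^\pi|\hat a(\vartheta)|^2(d^{-1}+|\vartheta|)\,d\vartheta.
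$$
We apply this to the indicator of a bond, and to $a_j=\phi(j/d)$. In the second case we use $|\vartheta|\le d^{-1}+d\vartheta^2$ and density. By the comparison of moments,
$$
\|y_I\|_4\le C\sqrt{\log d},\qquad\|L_d(\phi)\|_4\le C\|\phi\|_{H^1}. \tag{9}
$$

The continuum analogue of $\beta\mathsf B/d$ is $B\psi=\beta\,b*\psi$, where
$$
b(t)=\int_0^1\frac{(x-|t|)_+}{x^2}\,dx,\qquad\hat b(z)=\int b(t)e^{izt}dt=\frac{2\Phi(z)}{z^2}. \tag{10}
$$
On the real axis, $\hat b(k)$ is positive and comparable to $(1+|k|)^{-1}$, and its derivatives are bounded. Hence $B$ is a bijection of Schwartz space, and an isomorphism from $H^{-1/2}$ to $H^{1/2}$.

The next lemma uses the loop-equation method, familiar from the full log-gas [9].

**Lemma 3.** *Let $\psi$ be a real Schwartz function. Suppose that $|Z_d|\le1$, and that $Z_d$ depends only on spacings $s_j$ with $\psi(j/d)=0$. Then*
$$
\mathbb E[Z_de^{iL_d(B\psi)}]-\mathbb E[Z_d]\,e^{-\frac12\int\psi B\psi}\to0.
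$$

*Proof.* Put $\psi_j=\psi(j/d)$ and
$$
N_I=\sum_{j\in I}\Big(\psi_j-\frac{\psi_I}{|I|}\Big)y_j=\sum_{j\in I}\Big(\psi_j-\frac{\psi_I}{|I|}\Big)s_j.
$$
Since $\sum_I\psi_I/|I|=d\sum_j\psi_j$, we have
$$
W:=\frac1d\sum_j\psi_jW_j=\frac\xi d\sum_j\psi_jy_j-\frac\beta d\sum_I\frac{N_I}{s_I}.
$$
We use the identity
$$
\frac{N_I}{s_I}=\frac{N_I}{|I|}-\frac{N_Iy_I}{|I|^2}+\frac{N_I}{s_I}\,\frac{y_I^2}{|I|^2}. \tag{11}
$$
Let $\epsilon_I$ be the maximum of $|\psi'|$ on the convex hull of $I/d$. Then $|N_I/s_I|\le\epsilon_I|I|/d$. Summation by parts and Eq. (9) give $\|N_I\|_2\le C\epsilon_I|I|\sqrt{\log d}/d$. The last two terms in Eq. (11) therefore have $L^1$ norm at most $C\epsilon_I\log d/(d|I|)$. Since $\sum_{|I|=k}\epsilon_I=O(d)$ uniformly in $k$, their total contribution to $W$ is $O(d^{-1}\log^2d)$ in $L^1$.

The rest of $W$ is $d^{-1}\sum_j(\psi_j+\beta(\mathsf B\psi)_j)\,y_j=L_d(\mathsf m_d*\psi)$, where
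$$
\mathsf m_d=\frac{\delta_0}d+\frac\beta d\sum_{k=1}^d\sum_l\frac{(k-|l|)_+}{k^2}\,\delta_{l/d}.
$$
These measures converge weakly to $\beta b(t)dt$, so $\mathsf m_d*\psi\to B\psi$ in $H^1$. Hence $W-L_d(B\psi)\to0$ in $L^1$.

Now let $F(t)=\mathbb E[Z_de^{itL_d(B\psi)}]$. In $F'(t)$, we replace the prefactor $L_d(B\psi)$ by $W$ and apply Eq. (6). By Eq. (9), $d^{-1}\sum_j\psi_j\,(B\psi)(j/d)\,s_j\to\int\psi B\psi$ in $L^1$. Therefore
$$
F'(t)=-tF(t)\int\psi B\psi+o(1)
$$
uniformly on $[0,1]$. Integrating this equation proves the lemma. ∎

Let $L$ be the centered Gaussian field on $H^{1/2}$ with $\mathbb E[L(\phi)L(\chi)]=\int\chi B^{-1}\phi$. By Lemma 3 and Eq. (9), the variables $L_d(\phi)$, $\phi\in H^1$, converge jointly in law to $L(\phi)$.

### 5.2 The Limiting Semigroup

Let $\mathcal H$ be the complex $L^2$ space of the field $L$. We identify the $L^2$ space of each gas with $\mathcal H$, as follows.

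Choose distinct real Schwartz functions $\phi_k$, dense in real $H^1$. The vectors $e^{iL(\phi_k)}$ are linearly independent and have dense span. Their finite Gram matrices are the limits of those of $e^{iL_d(\phi_k)}$. Apply the Gram–Schmidt procedure to the first $k(d)$ vectors of each family, where $k(d)\to\infty$ slowly. Extend the resulting correspondence to a unitary map. Under this identification, $e^{iL_d(\phi_k)}\to e^{iL(\phi_k)}$ in norm for each $k$.

More generally, suppose that $\phi_{a,d}\to\phi_a$ in real $H^1$, and that $F$ is continuous with at most linear growth. Then
$$
F(L_d(\phi_{1,d}),\dots,L_d(\phi_{m,d}))\to F(L(\phi_1),\dots,L(\phi_m))\quad\text{in }\mathcal H. \tag{12}
$$
For trigonometric polynomials this follows from Eq. (9). A general $F$ can be approximated by these in $L^2$ of the Gaussian law. Convergence in law and the fourth-moment bound transfer the approximation to the gas.

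Let $U_d$ be the shift $s_j\mapsto s_{j+1}$. Let $U^t$ be the shift of $\mathcal H$ induced by $\phi\mapsto\phi(\cdot-t)$. By Eq. (12), $U_d^{n_d}\to U^t$ strongly whenever $n_d/d\to t\in\mathbb R$.

Let $E_d^-$ and $E_d^+$ be the conditional expectations given $\{s_j:j\le0\}$ and $\{s_j:j\ge2-d\}$. Let $E^-$ and $E^+$ be those given $L(\phi)$ for all $\phi$ supported in $(-\infty,0]$ and in $[-1,\infty)$, respectively.

**Lemma 4.** *$E_d^\pm\to E^\pm$ strongly.*

*Proof.* Let $\phi=\chi+B\psi$, with real $\chi\in C_c^\infty(-\infty,0)$ and $\psi\in C_c^\infty(0,\infty)$. By Lemma 3 and duality,
$$
E_d^-e^{iL_d(\phi)}-e^{-\frac12\int\psi B\psi}\,e^{iL_d(\chi)}\to0
$$
in $L^1$. Being bounded, it also tends to zero in $L^2$. The variable $L(B\psi)$ is independent of the field on $(-\infty,0]$. Hence $E_d^-e^{iL_d(\phi)}\to E^-e^{iL(\phi)}$.

It remains to show that these $\phi$ are dense in $H^{1/2}$. If $\eta\in H^{-1/2}$ annihilates them, then $\eta$ is supported in $[0,\infty)$, and $B\eta=0$ on $(0,\infty)$. By translation, cutoff and mollification, $\eta$ is an $H^{-1/2}$ limit of functions in $C_c^\infty(0,\infty)$. So $\int\eta B\eta=0$, and $\eta=0$. The proof for $E_d^+$ is the mirror image. ∎

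By the Markov property, $E_d=E_d^-E_d^+=E_d^+E_d^-$ is the conditional expectation given $\sigma_0$. Hence $E^-$ and $E^+$ commute, and $E_d\to E=E^-E^+$ strongly. We regard $P^n$ as the operator $E_dU_d^nE_d$ on $\mathcal H$. Then
$$
P^{n_d}\to S_t:=EU^tE\quad\text{strongly, together with adjoints, if }n_d/d\to t\ge0. \tag{13}
$$
In particular, $S_t$ is a strongly continuous semigroup on $E\mathcal H$.

## 6 Norm Convergence of the Transfer Operator

Strong convergence does not control spectra. We need the following property, which is a form of collective compactness [10].

**Proposition 5.** *If $d\to\infty$ along any sequence and $\|f_d\|_{L^2(\nu)}\le1$, then $P^{4d}f_d$ has a subsequence that converges in the norm of $\mathcal H$.*

*Proof.* We may take $f_d$ real and bounded. Apply Lemma 2 to $f_d(\sigma_{4d})$ with $\mathcal C=(2d,3d]$. Then $P^{4d}f_d=E_d^-g$, $\mathbb Eg^2\le1$, $\mathbb EV\le1$, and
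$$
(\partial_vg)^2\le VQ^*(v),\qquad Q^*(v)=\beta\sum_{J\subset(d+1,3d]}\theta(s_J)\frac{v_J^2}{s_J^2}. \tag{14}
$$
We work with the density $e^{-H}$ and the form $Q$ of the window $[1,4d]$. Our aim is to replace $g$ by a fixed function of finitely many linear statistics.

*Step 1: compressed configurations.* The set
$$
G_0=\Big\{s:\sum_{J\subset[1,4d]}\frac{|J|}{s_J}<d^{7/3}\Big\}
$$
is convex, and it contains $\mathbf1$ for large $d$. By Eq. (7) and Markov's inequality, $\mathbb P(G_0^c|\mathcal F_0)\le Cd^{-1/3}\log d$, whatever the past may be. The conditional Cauchy–Schwarz inequality gives
$$
\|E_d^-(g1_{G_0^c})\|_2\to0. \tag{15}
$$

*Step 2: stretched configurations.* Fix $m\ge8$. Split $(d,3d]$ into consecutive blocks $\Lambda_1,\dots,\Lambda_m$ of sizes $2d/m+O(1)$. Put
$$
N(s)=\max_a\frac{y_{\Lambda_a}}{|\Lambda_a|},\qquad G=G_0\cap\{N<2\}.
$$
The set $G$ is convex. We show that $g$ carries little mass on $G_0\setminus G$, by differentiating in the radial direction $y=s-\mathbf1$. Since $\theta(s_J)\le C(s_J/|J|)^{1/2}$, on $G_0$ we have
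$$
Q^*(y)\le Cd^2+C\sum_{J\subset[1,4d]}(|J|/s_J)^{3/2}\le Cd^{7/2}. \tag{16}
$$

Midpoint convexity of $H+\beta\sum_J\log s_J$ gives
$$
H(s)+H(\mathbf1)-2H\Big(\frac{s+\mathbf1}2\Big)\ge\Delta:=\beta\sum_{J\subset[1,4d]}\log\frac{(s_J+|J|)^2}{4s_J|J|}.
$$
Each term of $\Delta$ is nonnegative. Since $\mathbf1$ is the mean, Fradelizi's inequality gives $H(\mathbf1)\le\inf H+4d$. Consequently,
$$
\partial_yH(s)\ge H(s)-H(\mathbf1)\ge\Delta-8d.
$$
If $N\ge1$, then $s_{\Lambda_a}\ge2|\Lambda_a|$ for some $a$. Every bond $J\supset\Lambda_a$ with $|J|\le\frac32|\Lambda_a|$ then has $s_J\ge\frac43|J|$. There are at least $|\Lambda_a|^2/8$ such bonds. Hence, for large $d$, we have $\partial_yH-4d\ge c_md^2$ on $\{N\ge1\}$.

Let $\chi=\min(1,(N-1)_+)$, so that $0\le\partial_y\chi\le2$. Each ray from $\mathbf1$ meets $G_0$ in an interval. On this interval, $|y|^{4d}g^2\chi e^{-H}$ starts at zero and stays nonnegative. We integrate its derivative in polar coordinates and use Eqs. (14) and (16):
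$$
c_md^2\,\mathbb E[g^2\chi;G_0]\le\mathbb E[\,2|g\,\partial_yg|+2g^2;G_0]\le Cd^{7/4}.
$$
Thus $\mathbb E[g^2;G_0\setminus G]\to0$. The same argument applies with $1$ in place of $g$. Together with Step 1, this gives
$$
\|P^{4d}f_d-E_d^-(g1_G)\|_2\to0,\qquad\mathbb P(G)\to1. \tag{17}
$$

*Step 3: comparison of forms on $G$.* Put $u_i=v_1+\dots+v_i$, and let $\bar u_a$ be the mean of $u_i$ over $\Lambda_a$. Define the linear map $X$ by $X_a(v)=\bar u_{a+1}-\bar u_a$, for $1\le a<m$. Then $X_a(y)=L_d(\phi_{a,d})$, where the $\phi_{a,d}$ are tent functions that converge in $H^1$ as $d\to\infty$.

On $G$ we have $s_{\Lambda_a}<3|\Lambda_a|$. Therefore
$$
\sum_{i\in\Lambda_a}(u_i-\bar u_a)^2\le\frac1{|\Lambda_a|}\sum_{J\subset\Lambda_a}v_J^2\le9|\Lambda_a|\sum_{J\subset\Lambda_a}\frac{v_J^2}{s_J^2}.
$$
It follows that
$$
\sum_{J\subset(d+1,3d]}v_J^2\le2d\sum_{d<i\le3d}(u_i-\bar u_1)^2\le d^2\Big(\frac CmQ(v)+C_m|X(v)|^2\Big).
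$$
We use this bound for the terms of $Q^*$ with $s_J>m^{-2/5}d$. For the other terms, $\theta(s_J)\le Cm^{-1/5}$. Thus there is $\delta=\delta(m,\beta)>0$ such that, on $G$,
$$
Q^*\le Cm^{-1/5}\big(Q+\delta^{-2}|X|^2\big),\qquad|X|^2\le C_mQ. \tag{18}
$$
For the second inequality, note that $X_a(v)$ is the mean of $v_J$ over $|\Lambda_a||\Lambda_{a+1}|$ bonds, each of which has $s_J\le3(|\Lambda_a|+|\Lambda_{a+1}|)$.

*Step 4: reduction to finite dimension.* We condition on a noisy observation of $X$, a device also used in stochastic localization [11]. Let $\mathbb E'$ denote expectation conditioned on $G$. Let $Y=X(y)+\delta\mathsf n$, where $\mathsf n$ is an independent standard Gaussian vector. Write $q_d$ for the density of $Y$ under $\mathbb E'$, and put $h_d(Y)=\mathbb E'[g|Y]$.

Given $Y$, the spacings have a log-concave density on $G$, whose energy has Hessian at least $Q+\delta^{-2}|X|^2$. By BL and Eqs. (14) and (18),
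$$
\mathbb E'(g-h_d(Y))^2\le Cm^{-1/5}. \tag{19}
$$
BL also bounds the conditional covariance matrix of $X(y)$ by $\delta^2$. Since $\nabla h_d=\delta^{-2}\operatorname{Cov}(g,X(y)|Y)$, we obtain
$$
\int(h_d^2+|\nabla h_d|^2)\,q_d\le C_m.
$$

In a direction $(v,v')$, the joint energy of $(s,Y)$ has Hessian at least $Q(v)+\delta^{-2}|v'-X(v)|^2$. By Eq. (18), this is at least $c_m|v'|^2$. Prékopa's theorem shows that $-\log q_d$ has Hessian at least $c_m|v'|^2$. The logarithmic Sobolev inequality then bounds $\int h_d^2\log h_d^2\;q_d$ uniformly in $d$. So the variables $h_d(Y)^2$ are uniformly integrable.

By Lemma 3 and Eq. (17), $q_d$ converges uniformly to a nondegenerate Gaussian density. By Rellich's theorem, a subsequence of $h_d$ converges in $L^2_{\rm loc}$. Uniform integrability controls the tails. Hence there is $h\in C_c(\mathbb R^{m-1})$ with $\limsup\int(h_d-h)^2q_d\le m^{-1/5}$ along this subsequence.

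We insert $h$ in Eq. (19) and average over $\mathsf n$. The bounded continuous function $F(x)=\mathbb Eh(x+\delta\mathsf n)$ then satisfies
$$
\limsup\|g1_G-F(X(y))\|_2\le Cm^{-1/10}.
$$
By Eq. (12) and Lemma 4, $E_d^-F(X(y))$ converges in $\mathcal H$. By Eq. (17), a subsequence of $P^{4d}f_d$ therefore lies eventually in a ball of radius $Cm^{-1/10}$. A diagonal argument over $m$ gives a Cauchy subsequence. ∎

**Corollary 6.** *$S_4$ is compact, and $\|P^{4d}-S_4\|\to0$.*

*Proof.* If $f_d\to f$ weakly, then $P^{4d}f_d\to S_4f$ weakly, by the convergence of adjoints in Eq. (13). Proposition 5 upgrades this to convergence in norm.

Given $f_k\to0$ weakly, choose $d_k\uparrow\infty$ with $\|(P^{4d_k}-S_4)f_k\|\to0$. It follows that $S_4f_k\to0$, so $S_4$ is compact. Consequently, $(P^{4d}-S_4)f_d\to0$ along every weakly convergent sequence. Since the unit ball is weakly sequentially compact, the operator norms tend to zero. ∎

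## 7 Transfer Spectrum for $d\gg1$

We start with the zeros of $\Phi$. The function $\hat b=2\Phi/z^2$ is even, entire and of exponential type, and it tends to zero on the real axis. By Hadamard's factorization, it has infinitely many zeros. It is positive on both axes, so no zero is real or purely imaginary.

In a horizontal strip, $\mathrm{Si}(z)\to\pm\pi/2$ at infinity and $\cos z$ is bounded. So each strip contains finitely many zeros, and $\kappa>0$ is well defined. Finally, $\Phi'=\mathrm{Si}$. A multiple zero would satisfy $\cos z=1$ and would be real. Hence all zeros in $\mathcal Z$ are simple.

We now compute the spectrum of $S_t$. By the Wiener chaos decomposition [12], $E\mathcal H$ is the symmetric Fock space over
$$
\mathfrak k=\{\phi\in H^{1/2}:\operatorname{supp}\phi\subset[-1,0]\},
$$
with squared norm $\int\bar\phi B^{-1}\phi$. On the $k$-th chaos, $S_t$ is the $k$-th tensor power of its restriction $\tau_t$ to $\mathfrak k$. By Corollary 6, $\tau_4$ is compact. By Theorem 1, $\|\tau_4\|\le1/2$.

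**Lemma 7.** *For each $z\in\mathcal Z$, there is $\phi_z\ne0$ in $\mathfrak k$ with $\tau_t\phi_z=e^{izt}\phi_z$ for all $t\ge0$. For $R>0$, the spectral subspace of $\tau_4$ for $\{|\lambda|>e^{-4R}\}$ has the basis $\{\phi_z:\operatorname{Im}z<R\}$.*

*Proof.* Let $\mathfrak h^-$ consist of the functions in $H^{1/2}$ supported in $(-\infty,0]$. For $\phi\in\mathfrak h^-$, let $\eta_\phi$ be the restriction of the distribution $B^{-1}\phi$ to $(-\infty,0)$. The map $\phi\mapsto\eta_\phi$ is injective, because $C_c^\infty(-\infty,0)$ is dense in $\mathfrak h^-$. As $b$ is supported in $[-1,1]$,
$$
\phi\in\mathfrak k\iff b*\eta_\phi=0\ \text{ on }(-\infty,-1). \tag{20}
$$

For $\phi\in\mathfrak k$, the translate $\phi(\cdot-t)$ is supported in $[-1,\infty)$. So $\tau_t\phi$ is its orthogonal projection onto $\mathfrak h^-$. Pairing with $C_c^\infty(-\infty,0)$ gives
$$
\eta_{\tau_t\phi}=\eta_\phi(\cdot-t)\quad\text{on }(-\infty,0). \tag{21}
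$$

The spectral subspace in question is finite dimensional and invariant under the semigroup. It is thus spanned by generalized eigenvectors of the generator, with eigenvalues $iz$, $0<\operatorname{Im}z<R$. By Eq. (21), such a vector has $\eta_\phi=p(x)e^{-izx}$ for a polynomial $p$. By Eq. (20), $\hat b$ vanishes at $z$ to an order greater than $\deg p$. Hence $z\in\mathcal Z$, and $p$ is constant.

Conversely, let $z\in\mathcal Z$. Since $e^{-izx}1_{x<0}\in L^2$, the Riesz representation theorem gives $\phi_z\in\mathfrak h^-$ with $\eta_{\phi_z}=e^{-izx}$. By Eqs. (20) and (21), this is the required eigenvector. ∎

*Proof of Theorem 2.* Decompose $\mathfrak k$ into the subspace of Lemma 7 and its spectral complement, and take tensor powers. The norm of $S_4$ on the $k$-th chaos is at most $2^{-k}$, so only finitely many powers matter. We find that $S_4$ has no spectrum on the circle $|\lambda|=e^{-4R}$. Let $\Pi$ be its spectral projection for the exterior of this circle. The range of $\Pi$ has a basis of symmetric products of the $\phi_z$, one for each $\zeta\in\Sigma$ with $\operatorname{Im}\zeta<R$. On such a product, $S_t$ acts as $e^{i\zeta t}$.

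By Corollary 6 and the contour formula for spectral projections, the corresponding projections $\Pi_d$ of $P^{4d}$ converge to $\Pi$ in norm. For large $d$ they have the same rank $q$. Let $\zeta_1,\dots,\zeta_q$ be the associated exponents. If $n_d/d\to t\ge0$, then $P^{n_d}\Pi_d\to S_t\Pi$ in norm, by Eq. (13). Taking traces,
$$
\sum_{j=1}^qe^{i\zeta_jn_d/d}\to\sum_{\zeta\in\Sigma,\ \operatorname{Im}\zeta<R}e^{i\zeta t}. \tag{22}
$$

Suppose that $|\operatorname{Re}\zeta_1|\to\infty$ along a subsequence. Take $n_d=\lfloor\pi d/|\operatorname{Re}\zeta_1|\rfloor\ge1$. Then $t=0$, so the limit in Eq. (22) is $q$. However, the first term has nonpositive real part, and all terms have modulus at most $1$. This is a contradiction, so the $\zeta_j$ are bounded.

Distinct exponentials are linearly independent on $t\ge0$. Hence Eq. (22) identifies every subsequential limit of the multiset $\{\zeta_j\}$, which proves the matching. The nonzero entries of $\Sigma$ with least imaginary part are the zeros with $\operatorname{Im}z=\kappa$. They have $\operatorname{Re}z\ne0$, which gives the last assertion. ∎

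## 8 Decay of Correlations for $d\gg1$

### 8.1 Spacing Covariance

We must check that the slowest mode contributes to the covariance. Fix $z\in\mathcal Z$ with $\operatorname{Im}z=\kappa$. It occurs once in $\Sigma$. So, for large $d$, $P$ has a simple eigenvalue $\rho=e^{i\zeta_d/d}$ with $\zeta_d\to z$. Let $\Psi$ be an eigenfunction of unit norm. It is bounded, by Lemma 1, and has mean zero.

Since $\Pi_d\to\Pi$ in norm, these eigenfunctions are relatively compact in $\mathcal H$. By Eq. (13), each limit point is a nonzero multiple of $L(\phi_z)$. Choose a real $\chi\in C_c^\infty(-1,0)$ with
$$
\mathbb E[L(\chi)L(\phi_z)]=\int\chi(x)e^{-izx}dx\ne0.
$$
By Eq. (12), the quantity
$$
\mathbb E[L_d(\chi)\Psi(\sigma_0)]=\mathbb E[y_0\Psi(\sigma_0)]\sum_j\chi(j/d)\rho^{-j}
$$
stays away from zero. The sum is $O(d)$, so for large $d$
$$
|\mathbb E[y_0\Psi(\sigma_0)]|\ge c/d. \tag{23}
$$

Write $\check f$ for $f$ with its arguments reversed. By reflection invariance, the spectral projection of $P$ at $\rho$ is
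$$
f\mapsto\Psi\,\frac{\mathbb E[\check\Psi f]}{\mathbb E[\check\Psi\Psi]}. \tag{24}
$$
Now $\operatorname{Cov}(s_0,s_{n-d+2})=\mathbb E[y_0P^ny_{2-d}]$, and $y_{2-d}$ is the reversal of $y_0$. By Eq. (24), the coefficient of $\rho^n$ in this sequence is $(\mathbb E[y_0\Psi])^2/\mathbb E[\check\Psi\Psi]$, which is nonzero. So its generating function has a pole at $1/\rho$. This gives the lower bound in Theorem 3(a). The upper bound follows from Theorem 2 and the spectral radius formula. ∎

### 8.2 Two-Level Cluster Function

As in [2], we study the Laplace transform $\hat R_2(\alpha)$ by rescaling the spacings. Put $w=1+\alpha/\xi$. For $\operatorname{Re}w>0$, define
$$
A_k(w)=\prod_{I\ni k,k+1}\Big(\frac{w^{1/2}s_{I^-}+w^{-1/2}s_{I^+}}{s_I}\Big)^\beta,
$$
where $I^-=I\cap(-\infty,k]$ and $I^+=I\setminus I^-$, and all powers are principal.

Let $n\ge d$. There are $nd-d(d-1)/2$ bonds in $[1,n]$, and $d(d-1)/2$ bonds crossing each end. For $w>0$, we substitute $s_j\to s_j/w$ for $1\le j\le n$ in the density (2) of a larger window. This gives
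$$
\mathbb Ee^{-\alpha(s_1+\dots+s_n)}=w^{-\xi n}\,\mathbb E[A_0(w)A_n(1/w)].
$$
The identity extends analytically to $\operatorname{Re}w>0$.

Let $a_w(\sigma_{d-1})=\mathbb E[A_0(w)|\sigma_{d-1}]$. By reflection and the Markov property, the last expectation equals $\mathbb E[a_wP^{n-d+1}\check a_w]$. Summing over $n$ for $\operatorname{Re}\alpha>0$, we obtain
$$
\hat R_2(\alpha)=\sum_{1\le n<2d}\mathbb Ee^{-\alpha(s_1+\dots+s_n)}+w^{-2d\xi}\,\mathbb E\big[a_wP^{d+1}(1-w^{-\xi}P)^{-1}\check a_w\big]. \tag{25}
$$

The transforms in the finite sum converge absolutely for $\operatorname{Re}\alpha>-\xi$. The last term is meromorphic in this half-plane, and has a simple pole of residue $1$ at $\alpha=0$. It is $O(|w|^{-2})$ at infinity, because $|A_0(w)|\le|w|^{\beta d^2/4}$ for $|w|\ge1$. We can therefore shift the inversion contour to the left, up to the next pole. Conversely, a pole at $\alpha\ne0$ forces $\mu_d\le-\operatorname{Re}\alpha$. Thus, provided a nonzero pole exists, $\mu_d$ is the least value of $-\operatorname{Re}\alpha$ over such poles.

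*Location of the poles.* At a pole, $w^\xi$ is an eigenvalue of $P$. Hence
$$
w=\exp\big(i(2\pi l+\zeta/d)/\xi\big),\qquad |2\pi l+\operatorname{Re}\zeta/d|<\pi\xi/2,
$$
for an integer $l$ and an exponent $\zeta$. Suppose that $-d\operatorname{Re}\alpha=d\xi(1-\operatorname{Re}w)$ stays bounded. Then $\operatorname{Im}\zeta$ is bounded, and so is $\zeta$ by Theorem 2. Also $\arg w=O(1/d)$, so $l$ is bounded. Expanding, we find
$$
-d\operatorname{Re}\alpha=\operatorname{Im}\zeta+\frac{2\pi^2l^2}\beta+o(1). \tag{26}
$$
A nonzero pole has $(l,\zeta)\ne(0,0)$. This gives the lower bound in Theorem 3(b). It remains to show that the two leading candidates are really poles.

*The pole $l=0$, $\zeta=\zeta_d$.* By Eq. (24), its residue is a nonzero multiple of $(\mathbb E[A_0(w)\Psi(\sigma_{d-1})])^2$. Define
$$
D_k=\frac\beta\xi\sum_{I\ni k,k+1}\Big(\frac{s_{I^-}}{s_I}-\frac{|I^-|}{|I|}\Big).
$$
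We have $|D_k|\le d$. Each summand is bounded by $(|y_{I^-}|+|y_I|)/|I|$, so Eq. (9) gives $\|D_k\|_4\le C\sqrt{\log d}$. The ratios $|I^-|/|I|$ have mean $1/2$. Hence, for $w$ near $1$,
$$
\log A_0(w)=\xi D_0\log w+O(\beta d^2|\log w|^2), \tag{27}
$$
with a universal implied constant. At the candidate pole, $\xi\log w=i\zeta_d/d$. Therefore
$$
\mathbb E[A_0(w)\Psi(\sigma_{d-1})]=\frac{i\zeta_d}d\,\mathbb E[D_0\Psi(\sigma_{d-1})]+O(d^{-2}\log d). \tag{28}
$$

The definitions give $\xi(D_0-D_{-1})=\beta\sum_{I\ni0}s_0/s_I-\beta d$. Thus $W_0=\xi(y_0-D_0+D_{-1})$. Since $\Psi(\sigma_{d-1})$ does not involve $s_0$, Eq. (6) gives $\mathbb E[W_0\Psi(\sigma_{d-1})]=0$. As $D_0$ is $\mathcal F_{d-1}$-measurable, stationarity and the eigenvalue equation turn this into
$$
(1-\rho)\,\mathbb E[D_0\Psi(\sigma_{d-1})]=\rho^{d-1}\,\mathbb E[y_0\Psi(\sigma_0)].
$$
We have $|1-\rho|\le C/d$, so Eq. (23) shows that $|\mathbb E[D_0\Psi(\sigma_{d-1})]|\ge c$. Hence the expression (28) is nonzero for large $d$. The pole is present, and $\limsup d\mu_d\le\kappa$.

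*The pole $l=1$, $\zeta=0$.* For $\xi>4$, its residue is a nonzero multiple of $M_d(\beta)^2$, where $M_d(\beta)=\mathbb EA_0(e^{2\pi i/\xi})$.

Fix $d$, and rescale all spacings by $\xi$. This leaves $A_0$ unchanged and makes the measure $\omega$ of Lemma 1 independent of $\beta$. The kernels $K$ and $KA_0$ are then analytic in $\beta$ as Hilbert–Schmidt operators. So is the projection $\Pi_*$ for the simple dominant eigenvalue of $K$. Therefore
$$
M_d=\frac{\operatorname{tr}(\Pi_*(KA_0))}{\operatorname{tr}(\Pi_*K)}
$$
is real-analytic on $(3/d,\infty)$.

BL gives $\operatorname{Var}s_j\le\mathbb Es_j^2/\beta$, which tends to zero as $\beta\to\infty$. So $D_0\to0$ in probability, and Eq. (27) gives $M_d(\beta)\to1$. Hence each $M_d$ has at most countably many zeros. For $\beta$ outside the union of these zero sets, the pole is present for all large $d$. Eq. (26) then gives $\limsup d\mu_d\le2\pi^2/\beta$. This completes the proof of Theorem 3. ∎

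### 8.3 Comparison with Earlier Work

1) Eqs. (1) and (2) are due to Refs. [2,3]. Ref. [2] also expands $\hat R_2$ in eigenfunctions, and uses the expansion near $\alpha=0$ to find the compressibility $1/\xi$. Eq. (25) is a resolvent form of that expansion. The explicit calculations in these papers concern $d\le3$. We locate the eigenvalues and the leading poles for large $d$.

2) Gaussian approximations of transfer operators are classical for weak long-range forces [13]. The closest rigorous work that we know is by Jansen, König, Schmidt and Theil [14]. They treat Lennard-Jones chains of fixed range as $\beta\to\infty$, where the dimension is fixed and each spacing becomes Gaussian. In Theorem 2, $\beta$ is fixed, neighboring levels remain strongly coupled, and the dimension diverges.

3) Turova [15] found spacing covariances of alternating sign in a Coulomb chain with next-nearest-neighbor interactions. Boursier [16] used convexity in the spacings to study algebraic decay of correlations in the infinite-range Riesz gas.

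4) The exchange of leading poles at $\beta_c$ is a crossover of the kind studied by Fisher and Widom [17]. For the infinite-range gas, Assiotis [18] proved that the oscillating term dominates the algebraic tail of $Y_2$ exactly when $\beta>2$. Our threshold $2\pi^2/\kappa$ belongs to the opposite order of limits.

## 9 Summary and Discussion

We have determined the slow part of the spectrum of the FRCG integral equation as $d\to\infty$, at any fixed $\beta>0$. It is the spectrum of free bosons whose one-particle exponents are the zeros of $z\,\mathrm{Si}(z)+\cos z-1$ in the upper half-plane. The correlation length of the spacings is at most $6d$ for all $d\ge2$ and $\beta>0$, and it is asymptotic to $d/\kappa$.

Two modes compete in the tail of the cluster function. One has a wavelength of order $d$ and decay rate asymptotic to $\kappa/d$. The other has a wavelength close to one mean spacing and decay rate asymptotic to $2\pi^2/(\beta d)$. The first is the slower mode below $\beta_c$, and the second is slower above it.

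We have proved that the second mode has nonzero amplitude only for $\beta$ outside a countable set. We do not know whether that set is empty. In particular, at $\beta=4$, Theorem 3(b) only places the limit points of $d\mu_d$ between $\pi^2/2\approx4.93$ and $\kappa\approx5.27$. Theorems 1, 2 and 3(a) have no exceptional values of $\beta$.

## Appendix

### Numerical Values of the Zeros

For $\operatorname{Re}z>0$, we have $\Phi(z)=\frac\pi2z-1+\frac12[E_2(iz)+E_2(-iz)]$, where $E_2$ is the exponential integral. Solving $\Phi=0$ by iteration gives the following lowest zeros. The values are approximate and have not been certified.

| Pair | Zeros in $\mathcal Z$ |
|---|---|
| 1 | $\pm6.71+5.27\,i$ |
| 2 | $\pm13.35+6.46\,i$ |
| 3 | $\pm19.81+7.19\,i$ |

As a check, the expansion $\hat b(z)=1-z^2/36+z^4/1800-\cdots$ gives $\sum_{z\in\mathcal Z}z^{-4}=-11/32400\approx-3.40\times10^{-4}$. The first pair contributes about $-3.36\times10^{-4}$.
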